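# Escaping Saddle Points When Byzantine Machines Change IDs: An Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider non-convex optimization on $m$ machines with bounded gradient noise, where an $\alpha$-fraction of the machines are Byzantine and the Byzantine set may change every $W$ iterations. The `SafeguardSGD` algorithm of Allen-Zhu, Ebrahimian, Li and Alistarh finds $\varepsilon$-approximate local minima in dimension $d$ when $W$ is about $(\alpha^2+\frac1m)d/\varepsilon^{2.5}$. We determine how far this requirement can be relaxed in high dimension. Stationary points are easy to find once $W$ exceeds roughly $\alpha^2/\varepsilon^2$. Our main result is that local minima have a higher threshold: with $\kappa=\alpha/(W\varepsilon^2)$, every algorithm needs $\exp(\Omega(\min\{\kappa,\sqrt{\alpha m\kappa}\}))$ iterations.

Two algorithms show that this is tight up to logarithms. Polynomially many iterations suffice once $W$ exceeds $\alpha/\varepsilon^2$ by a polylogarithmic factor. Between the two thresholds, the exponent is attained for isotropic noise, a class that contains our hard instances.

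## 1 Introduction

In Byzantine stochastic optimization, a master sends a point to $m$ machines and receives $m$ vectors. Most are honest stochastic gradients of an objective $f:\mathbb R^d\to\mathbb R$, but an adversary writes an $\alpha$-fraction of them. Allen-Zhu, Ebrahimian, Li and Alistarh [1] showed that the master can still find an approximate local minimum, meaning a point with
$$\|\nabla f(x)\|\le\varepsilon\quad\text{and}\quad\nabla^2f(x)\succeq-\sqrt\varepsilon\,\mathbf I,$$
in $\widetilde O((\alpha^2+\frac1m)d/\varepsilon^4)$ iterations.

Their algorithm, `SafeguardSGD`, follows each machine over time, so it needs the Byzantine machines to keep their IDs for a while. It tolerates a relabeling every $\widetilde\Theta((\alpha^2+\frac1m)d/\varepsilon^{2.5})$ iterations. This is much longer than the window it needs for stationary points.

It is natural to suspect that the longer window comes only from the analysis. If IDs last for $W$ iterations, a safeguard limits the bias of the gradient to about $\alpha/\sqrt W$, which is below the target accuracy once $W\gg\alpha^2/\varepsilon^2$.

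**A second threshold.** We show that local minima do need a longer window. Put
$$\kappa=\frac{\alpha}{W\varepsilon^2}.$$
In dimension $d\ge\varepsilon^{-6}$, every algorithm needs
$$T=\exp\Big(\Omega\big(\min\{\kappa,\sqrt{\alpha m\kappa}\}\big)\Big)\quad\text{iterations.}$$

- Take $W=1$, $m\approx\varepsilon^{-2}$ and $\alpha\approx\varepsilon/\log\frac1\varepsilon$. A stationary point then takes $\widetilde O(\varepsilon^{-2})$ iterations, while a local minimum takes $\exp(\widetilde\Omega(1/\varepsilon))$. More machines do not help.
- A *single* Byzantine machine among $m\approx\varepsilon^{-1}\log\frac1\varepsilon$, relabeled in every iteration, forces $\exp(\widetilde\Omega(\varepsilon^{-1/2}))$ iterations. Stationary points remain easy here too.
- With fixed IDs, the same bounds hold for every historyless defense, such as those built on medians or trimmed means.
- The window of [1] can be shortened to $\widetilde O(\alpha/\varepsilon^2)$, with no polynomial dependence on $d$, at polynomial cost. By the lower bound, it cannot be shortened further.

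**Comparison with prior bounds.** Motivated by the variance attack [2], the authors of [1] suggested that history may be indispensable. Karimireddy, He and Jaggi [8] proved that, under bounded variance, historyless algorithms have an error floor even on convex problems. Yin et al. [12] introduced saddle point attacks and proved accuracy floors at the scale of the gradient error. These results concern accuracies at which the gradient itself cannot be estimated. Ours applies where it can. Dorfman, Yehya and Levy [4] allow changing IDs, with first-order guarantees in the non-convex case. Li et al. [10] study local minima from corrupted samples, and their lower bound concerns the sample size of statistical query algorithms.

Our construction is closest to that of Jin, Liu, Ge and Jordan [7]. They hide the escape direction of a saddle behind adversarially perturbed function values; see [6] for perturbed gradients. We borrow the hidden direction from them. Their adversary, however, edits every answer. Ours must leave almost all replies untouched, and the master sees each reply separately. This changes the answer: the tolerable error in [6, 7] decays polynomially in $d$, whereas our threshold does not. We know of no earlier superpolynomial separation between stationary points and local minima in the model of [1].

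**Our construction and techniques.** Near a saddle with a hidden escape direction, a typical query produces a signal of size about $\varepsilon/\sqrt d$ along that direction. Three ideas let the adversary erase it.

First, bounded noise can be heavy-tailed along a particular direction. Our noise is a random signed coordinate vector, and our escape direction is sparse. The whole signal is then carried by the few replies that land on its support, so a few Byzantine replies can cancel it.

Second, a sparse direction could be found by querying coordinates one at a time. We prevent this by passing each coordinate through a rapidly oscillating sine, tuned so that the Hessian stays Lipschitz.

Third, the cancellation must last for exponentially many windows under a hard limit on the number of Byzantine machines. We achieve this by tracking the posterior probability that each machine is Byzantine, and composing many one-machine attacks.

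## 2 Statement of Our Theoretical Results

As in [1], the gradient and Hessian of $f$ are both 1-Lipschitz, and the noise is bounded by 1. We write $\|\cdot\|$ for the Euclidean and spectral norms. A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. It is an *$\varepsilon$-local minimum* if also $\nabla^2f(x)\succeq-\sqrt\varepsilon\,\mathbf I$.

Throughout, $\varepsilon\le\frac12$, $\alpha<\frac12$, and $b=\alpha m$ is a positive integer. The algorithm knows all parameters, including a bound $\Delta\ge f(0)-\inf f$. The letters $c,C,\varepsilon_0$ denote positive absolute constants, and $\iota=\log(2dm(1+\Delta)/\varepsilon)$.

**Assumption 2.1.** *Time is divided into windows of $W$ iterations. Before each window, the adversary names at most $b$ machines as Byzantine for that window. In iteration $t$, the master picks $x_t$ and receives a vector from each machine.*

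- *Given the past, the honest replies are independent, have mean $\nabla f(x_t)$, and lie within distance 1 of it.*
- *The Byzantine replies may depend on $f$ and on all queries and replies up to and including iteration $t$.*

This is the model of [1] with periodic relabeling. We call the noise *isotropic* if the honest replies at $x$ are i.i.d. from a law that depends only on $x$ and has covariance $\preceq\mathbf I/d$.

### 2.1 Our Theorems

**Theorem 2.2** (main). *Let $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-6}$. For every randomized algorithm and every $T\ge1$, there are an objective with $f(0)-\inf f\le C\varepsilon^{3/2}$, isotropic noise, and an adversary obeying Assumption 2.1 for which the following holds. The probability that one of the $T$ queries, or the output, is an $\varepsilon$-local minimum is at most*
$$CT\exp\big(-c\min\{\kappa,\sqrt{b\kappa}\}\big).$$

Call an algorithm *$W$-forgetful* if its queries and output are unchanged when the machine IDs are permuted, with a separate permutation in each window. The case $W=1$ is the permutation invariance of [8].

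**Corollary 2.3.** *For $W$-forgetful algorithms, Theorem 2.2 holds with a Byzantine set that never changes.*

The next two theorems show that the threshold and the exponent are right. Their algorithms succeed with probability $0.99$.

**Theorem 2.4** (the threshold). *Under Assumption 2.1:*

*(a) If $W\ge C\iota\,\alpha^2/\varepsilon^2$, an $\varepsilon$-stationary point can be found in $O\big(\iota(1+\frac{\Delta}{\varepsilon^2})(1+\frac{\alpha^2+1/m}{\varepsilon^2})\big)$ iterations.*

*(b) If $W\ge C\iota^5\alpha/\varepsilon^2$, an $\varepsilon$-local minimum can be found in $\mathrm{poly}(d,\Delta,1/\varepsilon,\iota)$ iterations.*

Part (a) is a small variation on [1, Remark 2.4], included for contrast.

**Theorem 2.5** (the exponent). *Let $\varepsilon\le\varepsilon_0$, $d\ge\varepsilon^{-6}$, $\alpha\le\frac1{20}$ and $\alpha^2/\varepsilon^2\le W\le\alpha/\varepsilon^2$. If the noise is isotropic, an $\varepsilon$-local minimum can be found in*
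$$\mathrm{poly}(d,\Delta)\cdot\exp\big(C\min\{\kappa,\sqrt{b\kappa\log d}\}\big)\quad\text{iterations.}$$

## 3 Warmup: Single Byzantine Machine

We first ask what one machine can do to a stream of random symbols from a finite set $\Omega$. A window contains $mW$ symbols. List them by iteration, and by machine within an iteration.

A *layer* draws a uniform machine $I\in[m]$ before the window. It then turns each input symbol $\xi_p$ into an output symbol $\zeta_p$. Its *public history* $\mathcal G_p$ is generated by initial data $\mathcal G_0$ independent of $I$, the outputs $\zeta_1,\dots,\zeta_p$, and any fresh coins that observers have tossed so far.

**Lemma 3.1** (single machine). *Let $h=\frac1{8mW}$ and $\delta\in(0,1]$. Let $A_p,B_p$ be $\mathcal G_{p-1}$-measurable distributions on $\Omega$ with full support and*
$$1-\delta\le A_p/B_p\le1+h.$$
*Suppose $\xi_p\sim A_p$ given $(\mathcal G_{p-1},I)$. Then the layer has a rule under which $\zeta_p\sim B_p$ given $\mathcal G_{p-1}$, for every $p$. Until it "breaks", the rule changes only symbols of machine $I$. It breaks with probability at most $e^{-1/(4\delta)}$, and never if $\delta\le\frac1{2mW}$.*

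*Proof.* Define
$$q_p(i)=\Pr[I=i\mid\mathcal G_p],\qquad \lambda_p=\frac{A_p(\zeta_p)}{B_p(\zeta_p)},\qquad\Lambda_p=\lambda_1\cdots\lambda_p.$$
Suppose symbol $p$ belongs to machine $i$, and put $q=q_{p-1}(i)$. If $I\ne i$, output $\xi_p$. If $I=i$, draw the output from
$$\frac{B_p-(1-q)A_p}{q}.\tag{3.1}$$
This is a probability distribution whenever $q\ge h$, and then $\zeta_p\sim B_p$ given $\mathcal G_{p-1}$. The rule breaks the first time $\Lambda_p<\frac12$. After that, it draws every output directly from its target distribution.

We check that $q\ge h$ before the break. Bayes' rule gives $q_p(i')=\lambda_pq_{p-1}(i')$ for $i'\ne i$. Hence
$$q_p(i)=\lambda_pq_{p-1}(i)-(\lambda_p-1).$$
So the ratio $q_p(i)/\Lambda_p$ starts at $1/m$ and changes only at the $W$ symbols of machine $i$. Each change lowers it by at most $2h$. Therefore $q_p(i)\ge\frac12(\frac1m-2hW)=\frac3{8m}\ge h$.

It remains to bound the probability of a break. Let $D_p=(1-\lambda_p)_+\in[0,\delta]$. Since $\Lambda_p\ge1-\sum_{p'\le p}D_{p'}$, a break requires $\sum_pD_p>\frac12$. This is impossible if $\delta\le\frac1{2mW}$.

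In general, $\mathbb E[\lambda_p\mid\mathcal G_{p-1}]=1$, so
$$\mathbb E[D_p\mid\mathcal G_{p-1}]=\mathbb E[(\lambda_p-1)_+\mid\mathcal G_{p-1}]\le h.$$
Using $e^u\le1+(e-1)u$ on $[0,1]$ and Markov's inequality,
$$\Pr\Big[\sum_pD_p>\tfrac12\Big]\le\exp\Big(\frac{(e-1)mWh-1/2}{\delta}\Big)\le e^{-1/(4\delta)}.\qquad\square$$

### 3.1 Core Technical Lemma 1: Erasing a Faint Signal

From now on $\Omega=\{\pm\frac12e_j:j\in[d]\}$, and $P_0$ is the uniform distribution on $\Omega$. Let $a=\frac{\alpha}{8W}$ and $\theta\in[a,\frac12]$. Call $s\in\mathbb R^d$ *faint* if
$$\|s\|_1\le\frac a2\qquad\text{and}\qquad\|s\|_\infty\le\frac{\theta}{4d}.$$
For faint $s$, define
$$P_s=(1+\ell_s)P_0,\qquad\ell_s(\pm\tfrac12e_j)=2\|s\|_1-4d\,(\mp s_j)_+ .$$
Then $-\theta\le\ell_s\le a$, and $\ell_s$ has mean zero under $P_0$. So $P_s$ is a distribution. Its mean is $s$, because the $j$-th coordinate of the mean is $(s_j)_+-(-s_j)_+$.

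**Lemma 3.2.** *Suppose that in each iteration $t$ of a window, a faint $s_t$ is chosen as a function of initial data and the symbols received earlier. Each machine then draws an independent symbol from $P_{s_t}$. There is a rule for overwriting symbols with the following properties.*

*(a) The received symbols are i.i.d. from $P_0$ and independent of the initial data.*

*(b) Until it breaks, the rule touches only machines $I_1,\dots,I_b$, drawn uniformly before the window.*

*(c) It breaks with probability at most $3e^{-b/(16\theta)}$, and never if $\theta=a$.*

*Proof.* Pass each symbol through layers $j=b,b-1,\dots,1$, with independent machines $I_j$. Layer $j$ applies Lemma 3.1 with
$$A_p=\big(1+\tfrac jb\ell_{s_t}\big)P_0,\qquad B_p=\big(1+\tfrac{j-1}b\ell_{s_t}\big)P_0 .$$
The ratio of these distributions is
$$\frac{A_p}{B_p}=1+\frac{\ell_{s_t}/b}{1+(j-1)\ell_{s_t}/b}\in\Big[1-\frac{2\theta}b,\ 1+\frac ab\Big].$$
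Since $a/b=h$, we may take $\delta=2\theta/b$.

Let the public history of layer $j$ consist of the initial data, the machines $I_1,\dots,I_{j-1}$, the outputs of layer $j$, and the coins used so far by layers $1,\dots,j-1$. It determines the received symbols, and hence $s_t$. Moreover, the public history of layer $j+1$ determines both $I_j$ and the public history of layer $j$.

Thus the conclusion of Lemma 3.1 for layer $j+1$ supplies its hypothesis for layer $j$. The hypothesis holds for layer $b$ by assumption. The conclusion for layer 1 is (a), and (b) is immediate.

Some layer breaks with probability at most $be^{-b/(8\theta)}\le3e^{-b/(16\theta)}$, because $be^{-b/8}<3$. If $\theta=a$, then $\delta=\frac1{4mW}$ and no layer breaks. $\square$

### 3.2 Core Technical Lemma 2: A Saddle with Faint Signals

We use the soft projection $\rho(y)=y/\sqrt{1+\|y\|^2}$ of Carmon et al. [3]. Its Jacobian $J(y)$ is symmetric, with $\|J(y)\|\le1$ and $J(0)=\mathbf I$. Its first three derivatives are bounded by absolute constants. Indeed, $\rho$ is the gradient of $\sqrt{1+\|y\|^2}$, which has the form $\sqrt{u^2+t^2}$ with $u\ge1$ along every line.

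Let $k\ge1$. Call $v\in\{-1,0,1\}^d$ *regular* if it has between $k/2$ and $2k$ nonzero entries. Define
$$\Psi_v(z)=k^{-3/4}\sum_{j=1}^dv_j\sin(k^{1/4}z_j),\qquad\psi_v=\Psi_v\circ\rho,\qquad F_v(y)=\tfrac12\|y\|^2-2\psi_v(y)^2 .$$
For regular $v$,
$$\|\nabla\Psi_v\|\le\sqrt2,\qquad\|\nabla\Psi_v\|_1\le2\sqrt k,\qquad\|\nabla\Psi_v\|_\infty\le1/\sqrt k,\qquad|\psi_v|\le\sqrt2.\tag{3.2}$$
The second and third derivatives of $\Psi_v$ are diagonal with entries of size at most 1, so their operator norms are at most 1. Hence $\nabla F_v$ and $\nabla^2F_v$ are $M$-Lipschitz for an absolute constant $M\ge1$.

We rescale by setting
$$r=M\sqrt{14\varepsilon},\qquad g=14M\varepsilon,\qquad f_v(x)=\frac{r^3}{M}F_v(x/r).$$
For $\varepsilon\le\varepsilon_0$, the gradient and Hessian of $f_v$ are 1-Lipschitz, and $f_v(0)-\inf f_v\le4r^3/M=O(\varepsilon^{3/2})$. Writing $y=x/r$,
$$\nabla f_v(x)=gy+J(y)\,s_v(x),\qquad s_v(x)=-4g\,\psi_v(y)\,\nabla\Psi_v(\rho(y)).\tag{3.3}$$

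The remaining parameters are
$$\theta=\max\Big\{a,\ \tfrac12\min\{1,\sqrt{b/\kappa}\}\Big\},\qquad\beta=\frac a\theta,\qquad k=\beta d,\qquad\tau=\frac{a\theta}{(16g)^2}.$$
Since $a=\kappa\varepsilon^2/8$, we have
$$\tau=\Theta(\theta\kappa)=\Omega\big(\min\{\kappa,\sqrt{b\kappa}\}\big).\tag{3.4}$$
If $\tau<1$, Theorem 2.2 holds trivially for suitable constants, so assume $\tau\ge1$. We have $1\ge\beta=(16g)^2\tau/\theta^2\ge\varepsilon^2\tau$. Together with $d\ge\varepsilon^{-6}$, this gives
$$k\ge\varepsilon^{-4},\qquad\sqrt{\tau/d}\le\varepsilon^2,\qquad k^{3/2}/d=\beta^{3/2}\sqrt d\ge\tau.\tag{3.5}$$

Call $x$ *quiet* for $v$ if $|\psi_v(x/r)|\le\sqrt{\tau/d}$.

**Lemma 3.3.** *Draw the entries of $v$ independently, equal to $1$ and $-1$ with probability $\beta/2$ each and to $0$ otherwise.*

*(a) The vector $v$ is regular with probability at least $\frac12$. Every fixed $x\in\mathbb R^d$ is quiet with probability at least $1-2e^{-3\tau/8}$.*

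*(b) If $v$ is regular and $x$ is quiet, then $s_v(x)$ is faint.*

*(c) If $v$ is regular and $x$ is quiet, then $x$ is not an $\varepsilon$-local minimum of $f_v$.*

*Proof.* (a) By the Chernoff bound, $v$ is irregular with probability at most $2e^{-k/8}\le\frac12$.

For fixed $y$, the value $\psi_v(y)$ is a sum of independent centered terms, each of size at most $k^{-3/4}$. Since $|\sin u|\le|u|$, their total variance is at most $\beta\|\rho(y)\|^2/k\le1/d$. By (3.5), $k^{-3/4}\sqrt{\tau/d}\le1/d$. Bernstein's inequality therefore gives
$$\Pr\Big[|\psi_v(y)|>\sqrt{\tau/d}\Big]\le2\exp\Big(-\frac{\tau/d}{2(1/d+1/(3d))}\Big)=2e^{-3\tau/8}.$$

(b) By (3.2) and (3.3),
$$\|s_v(x)\|_1\le8g\sqrt{\tau\beta}=\frac a2,\qquad\|s_v(x)\|_\infty\le\frac{4g}d\sqrt{\tau/\beta}=\frac\theta{4d}.$$

(c) Suppose $\|\nabla f_v(x)\|\le\varepsilon$. By (3.3) and (3.5),
$$\|y\|\le\frac1{14M}+4\sqrt2\,\varepsilon^2\le\frac1{2M}.$$
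The matrix $\nabla^2F_v(0)=\mathbf I-4vv^\top/k$ has an eigenvalue at most $-1$. So $\nabla^2F_v(y)$ has an eigenvalue at most $-\frac12$. It follows that $\nabla^2f_v(x)=\sqrt{14\varepsilon}\,\nabla^2F_v(y)$ has an eigenvalue below $-\sqrt\varepsilon$. $\square$

## 4 From Warmup to Final Theorem

*Proof of Theorem 2.2.* **The honest machines.** Fix a regular $v$ and the objective $f_v$. At a quiet point $x=ry$, an honest machine replies
$$gy+J(y)\zeta,\qquad\zeta\sim P_{s_v(x)}.$$
At any other point it replies $\nabla f_v(x)$. By (3.3), the replies are unbiased. The noise has norm at most $\|\zeta-s_v(x)\|\le1$. It is isotropic, because $\mathbb E\zeta\zeta^\top\preceq\frac{1+a}{4d}\mathbf I$ and $\|J\|\le1$.

**An ideal run.** Draw $v$ as in Lemma 3.3. When the master queries $x_t=ry_t$, put $s_t=s_v(x_t)$ if $v$ is regular and $x_t$ is quiet. Otherwise put $s_t=0$. In both cases $s_t$ is faint.

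In each window, apply the rule of Lemma 3.2, continuing even after a break. Its initial data are $v$, the master's coins, and all earlier windows. Machine $i$ replies $gy_t+J(y_t)\zeta_{t,i}$, where $\zeta_{t,i}$ is its received symbol.

By Lemma 3.2(a), the received symbols are i.i.d. and independent of $v$ and the master's coins. The queries and the output are functions of these symbols and coins, so *they are independent of $v$*.

Let $\mathcal E$ be the event that the rule ever breaks, or that some query or the output is not quiet. If $\theta\neq a$, then $b/\theta\ge2\sqrt{b\kappa}$. So Lemmas 3.2(c) and 3.3(a) give
$$\Pr[\mathcal E]\le2(T+1)e^{-3\tau/8}+3Te^{-\sqrt{b\kappa}/8}.\tag{4.1}$$
Since $v$ is regular with probability at least $\frac12$, some regular $v$ has $\Pr[\mathcal E\mid v]\le2\Pr[\mathcal E]$. Fix this $v$.

**The real run.** In each window, the adversary corrupts $I_1,\dots,I_b$ and follows the rule. At the first break or non-quiet query, it stops and behaves honestly from then on. By Lemma 3.2(b), it obeys Assumption 2.1.

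Outside $\mathcal E$, the real and ideal runs coincide. By Lemma 3.3(c), no query or output is then an $\varepsilon$-local minimum. The theorem follows from (3.4) and (4.1). $\blacksquare$

*Proof of Corollary 2.3.* The adversary owns a fixed set of $b$ machines. In each window it draws $I_1,\dots,I_b$ and privately renames the machines so that its own include these IDs. It then runs the attack above under the new names. Honest replies are i.i.d., so the renamed transcript has the same law as before. A $W$-forgetful algorithm acts identically on the two transcripts. $\blacksquare$

## 5 Matching Algorithms

Both algorithms use a standard descent loop, driven by two estimators.

- **(G)** At any $x$, return $\widehat g$ with $\|\widehat g-\nabla f(x)\|\le\varepsilon/24$.
- **(H)** At any $\varepsilon$-stationary $x$, estimate $w^\top\nabla^2f(x)w$ within $\sqrt\varepsilon/4$, for all unit vectors $w$ simultaneously.

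**Lemma 5.1.** *With $1+24\Delta/\varepsilon^2$ calls to (G), one can find an $\varepsilon$-stationary point. With that many calls to each of (G) and (H), one can find an $\varepsilon$-local minimum.*

*Proof.* Start at 0. If $\|\widehat g\|>\varepsilon/2$, move to $x-\widehat g$. This lowers $f$ by at least $\|\widehat g\|(\|\widehat g\|/2-\varepsilon/24)\ge\varepsilon^2/24$.

Otherwise $x$ is $\varepsilon$-stationary, and we call (H). If all estimates are at least $-\frac34\sqrt\varepsilon$, then $x$ is an $\varepsilon$-local minimum. If not, we obtain a unit $w$ with $w^\top\nabla^2f(x)w\le-\sqrt\varepsilon/2$. Choose its sign so that $\langle\widehat g,w\rangle\le0$, and move to $x+\sqrt\varepsilon\,w$. This lowers $f$ by at least $(\frac14-\frac16-\frac1{24})\varepsilon^{3/2}\ge\varepsilon^2/24$. $\square$

For Theorem 2.4, the safeguard of [1] provides (G). For (H), we adapt the dimension halving that Lai, Rao and Vempala [9] introduced for robust means. A large Byzantine bias can only occur along directions of large observed variance, so half of the rows of the Hessian can be trusted. Symmetry then gives the corresponding columns, and we recurse on the remaining block. The proof is in Appendix A.

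For Theorem 2.5, we query at Gaussian perturbations, as in [7]. We then give extra weight to the exponentially rare perturbations that lean towards $w$. The square root in the exponent comes from a second kind of rare event: windows in which many more than $b$ machines report an extreme value. The proof is in Appendix B.

## 6 Conclusion

In high dimension, Byzantine machines must keep their IDs for about $\alpha/\varepsilon^2$ iterations if local minima are to be found in polynomially many iterations. This is a factor $1/\alpha$ longer than what suffices for stationary points. So the need for a longer second window in `SafeguardSGD` is inherent to the problem, although its polynomial dependence on $d$ is not.

Several questions remain. The threshold is tight for all noise allowed by Assumption 2.1, but we match the exponent below it only for isotropic noise, and with unrestricted computation at the master. The polynomial in Theorem 2.4(b) is larger than the fixed-ID rate of [1], and we have not optimized the condition $d\ge\varepsilon^{-6}$. Finally, like [1], we do not require stochastic gradients to come from smooth sample functions. The threshold may be lower when they do.

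# Appendix

Notation introduced in an appendix is local to it.

## A Proof of Theorem 2.4

We use Pinelis' inequality [11]. If $X_1,\dots,X_N$ are martingale differences in a Euclidean space with $\|X_i\|\le B$, then $\|\sum_iX_i\|\le B\sqrt{2N\log(2/p)}$ with probability at least $1-p$.

We may assume that $W$ is the least positive integer satisfying the hypothesis. Longer windows can be cut into pieces of that length, wasting at most half of the iterations.

A *probe* queries one point $x$ for $R$ windows. It averages each machine's replies in each window, which gives $n=Rm$ *window means*.

**Lemma A.1.** *Let $\mathfrak T=\sqrt{2\log(2(n+1)/p)/W}$. From a probe one can compute $\widehat g$ and $\Sigma\succeq0$ such that, with probability at least $1-p$,*
$$\operatorname{tr}\Sigma\le16\mathfrak T^2,\qquad\|\widehat g-\nabla f(x)\|\le8\alpha\mathfrak T+2\mathfrak T/\sqrt n,$$
*and every unit vector $u$ satisfies*
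$$\langle u,\widehat g-\nabla f(x)\rangle^2\le4\alpha\,u^\top\Sigma u+8\mathfrak T^2/n.$$

*Proof.* Apply Pinelis' inequality to each honest window mean, and to the sum of all honest noise vectors. With probability $1-p$, every honest window mean is within $\mathfrak T$ of $\nabla f(x)$, and their average $\bar g$ is within $2\mathfrak T/\sqrt n$ of it.

Choose a window mean that is within $2\mathfrak T$ of more than half of the window means. Any honest one qualifies. The chosen one is within $2\mathfrak T$ of some honest one, and hence within $4\mathfrak T$ of all honest ones. Keep the window means within $4\mathfrak T$ of it. Let $\widehat g$ and $\Sigma$ be their mean and covariance. The trace bound follows.

Let $\pi\le\alpha$ be the Byzantine fraction among those kept. Let $D$ be the average of the kept Byzantine means minus $\bar g$, with $D=0$ if there are none. Then
$$\widehat g-\bar g=\pi D,\qquad\|D\|\le8\mathfrak T,\qquad\Sigma\succeq\pi(1-\pi)DD^\top.$$
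Hence $\|\widehat g-\bar g\|\le8\alpha\mathfrak T$ and $\langle u,\widehat g-\bar g\rangle^2\le2\alpha\,u^\top\Sigma u$. Adding the error of $\bar g$ finishes the proof. $\square$

We make polynomially many probes, each of polynomial size. So we can take $p$ small enough for a union bound over all of them, while keeping $\mathfrak T^2=O(\iota/W)$.

**Part (a).** With $R=\lceil C\iota/(mW\varepsilon^2)\rceil$, Lemma A.1 implements (G) in $O(W+\iota/(m\varepsilon^2))$ iterations. Now apply Lemma 5.1.

**Part (b).** The same probe gives (G), so it remains to implement (H). Let $x$ be $\varepsilon$-stationary, and put
$$H=\nabla^2f(x),\qquad r=\frac{\sqrt\varepsilon}{24(1+\log_2d)}.$$

**Lemma A.2** (halving). *Let $P$ be an orthogonal projection of rank $d'\ge1$. With polynomially many probes, one can write $P=Q+P'$ as a sum of orthogonal projections with $\operatorname{rank}P'=\lfloor d'/2\rfloor$, and estimate $QHP$ within $3r$. The failure probability can be made inverse polynomial.*

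*Proof.* Draw $z_1,\dots,z_N$ independently from the unit sphere of the range of $P$. Probe each point $x+rz_l$ with $R=d$, obtaining $\widehat g_l$ and $\Sigma_l$. Put
$$\widehat A=\frac{d'}{rN}\sum_l\widehat g_lz_l^\top,\qquad A=\frac{d'}{rN}\sum_l\nabla f(x+rz_l)z_l^\top,\qquad\bar\Sigma=\frac1N\sum_l\Sigma_l .$$
By the divergence theorem, as in [5], $\mathbb EA=\bar HP$. Here $\bar H$ is an average of Hessians at points within $r$ of $x$, so $\|\bar H-H\|\le r$.

Each matrix $\frac{d'}r\nabla f(x+rz_l)z_l^\top$ has Frobenius norm at most $2d/r$. Take $N=\lceil C\iota d^2/r^4\rceil$. Pinelis' inequality in the Frobenius norm then gives
$$\|A-HP\|\le2r,\qquad\frac1N\sum_lz_lz_l^\top\preceq\frac2{d'}P .$$

Within the range of $P$, let $P'$ project onto the top $\lfloor d'/2\rfloor$ eigenvectors of $P\bar\Sigma P$. Put $Q=P-P'$. By the trace bound, every unit $u$ in the range of $Q$ has $u^\top\bar\Sigma u\le32\mathfrak T^2/d'$. Since $n=dm\ge d'/\alpha$, Lemma A.1 gives
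$$\frac1N\sum_l\langle u,\widehat g_l-\nabla f(x+rz_l)\rangle^2\le\frac{136\,\alpha\mathfrak T^2}{d'}.$$
By the Cauchy–Schwarz inequality,
$$\|Q(\widehat A-A)\|\le\frac{d'}r\sqrt{\frac{136\,\alpha\mathfrak T^2}{d'}}\sqrt{\frac2{d'}}\le\frac{17\sqrt\alpha\,\mathfrak T}r\le r.$$
The last step uses $W\ge C\iota^5\alpha/\varepsilon^2$. So $Q\widehat A$ is the required estimate. $\square$

Since $H$ is symmetric,
$$PHP=QHP+(QHP\,P')^\top+P'HP'.$$
Lemma A.2 estimates the first two terms within $6r$ in total. Start from $P=\mathbf I$ and recurse on the third term. After at most $1+\log_2d$ levels, we know $H$ within $\sqrt\varepsilon/4$. This implements (H), and Lemma 5.1 completes the proof. $\blacksquare$

## B Proof of Theorem 2.5

The hypotheses give $1\le\kappa\le1/\alpha$, $\kappa\le\varepsilon^{-2}$, $W\le d$ and $m\ge20$. Put $n=m-b$. We choose parameters $j$ and $\theta$ in one of two ways.

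- If $\kappa<16b\log d$, let $j=1$ and $\theta=1$.
- Otherwise, let $j=\lceil\sqrt{b\kappa/\log d}\,\rceil$ and $\theta=b/j$. Then $4b\le j\le\sqrt m+1\le n/2$.

Put $\tau=1+\theta\kappa$. In both cases,
$$j\log d+\tau=O\big(\log d+\min\{\kappa,\sqrt{b\kappa\log d}\}\big).\tag{B.1}$$

### B.1 Estimating a Directional Derivative

**Lemma B.1.** *Probe $x$ for $R=d^{O(j)}\log(2/p_0)$ windows. For each fixed unit vector $w$, with probability $1-p_0$, the replies yield an estimate of $\langle w,\nabla f(x)\rangle$ with error at most $\gamma=O(\varepsilon\sqrt{\tau/d})$.*

*Proof.* Project the window means onto $w$. By treating extra machines as Byzantine, we may assume that exactly $n$ machines are honest in each window. Their projected means are i.i.d. from a law $\nu$ with mean $\mu=\langle w,\nabla f(x)\rangle$. This law has variance at most $\sigma^2=1/(Wd)$ and is supported within distance 1 of its mean. Call any law with these two properties *admissible*.

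**Estimating tail probabilities.** Let $S$ be a half-line, and let $N_t(S)$ count the projected means of window $t$ that lie in $S$. Define
$$\widehat p(S)=\Bigg(\frac1R\sum_{t=1}^R\binom{N_t(S)}j\Big/\binom nj\Bigg)^{1/j}.$$
Write $p=\nu(S)$. The honest count $N$ in a window is $\mathrm{Bin}(n,p)$, and the observed count lies in $[N,N+b]$. We have $\mathbb E\binom Nj=\binom njp^j$. We claim that
$$\mathbb E\binom{N+b}j\le\binom nj\big(p+\omega(p)\big)^j,$$
where
$$\omega(p)=3\alpha\ \text{ if }j=1,\qquad\omega(p)=\min\big\{3\alpha,\ 4(3\alpha)^{1/4}(\theta p)^{3/4}\big\}\ \text{ if }j\ge4b.$$

The claim is clear if $j=1$ or $p=0$. Otherwise put $u=2j/(np)$. Vandermonde's identity gives
$$\mathbb E\binom{N+b}j=\sum_{i=0}^b\binom bi\binom n{j-i}p^{j-i}\le\binom nj\big(p(1+u)^\theta\big)^j.$$
Since $\theta\le\frac14$, we have $(1+u)^\theta-1\le\theta\min\{u,4u^{1/4}\}$. The claim follows from $p\theta u=2b/n\le3\alpha$.

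Set $\eta=\varepsilon/\sqrt d$. Represent the honest values as quantiles of independent uniform variables. For half-lines of a given orientation, the variables $\binom Nj/\binom nj$ and $\binom{N+b}j/\binom nj$ are then nondecreasing in $p$. They lie in $[0,2^j]$, and their expectations are continuous in $p$.

Apply Hoeffding's inequality at $O((2/\eta)^j)$ values of $p$, chosen so that consecutive expectations differ by at most $\eta^j/2$. By monotonicity, with probability $1-p_0$, both empirical averages are within $\eta^j$ of their expectations for all $p$. Taking $j$-th roots,
$$\nu(S)-\eta\le\widehat p(S)\le\nu(S)+\omega(\nu(S))+\eta\qquad\text{for every half-line }S.\tag{B.2}$$

**From tails to the mean.** Output the mean $\mu'$ of any admissible law $\nu'$ that satisfies (B.2). Define
$$D(y)=|\nu((y,\infty))-\nu'((y,\infty))|,$$
so that $|\mu-\mu'|\le\int D$. By (B.2), for either half-line $S$ cut at $y$,
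$$D(y)\le\omega\big(\min\{\nu(S),\nu'(S)\}\big)+2\eta.$$
In particular $D\le\frac12$. So the interval between $\mu$ and $\mu'$ contributes at most $\frac12|\mu-\mu'|$ to the integral.

Now let $y$ lie at distance $z>0$ from this interval. If $z>1$, then $D(y)=0$. Otherwise, by Chebyshev's inequality, the outer half-line has mass at most $\sigma^2/z^2$ under both laws. With $z_0=\sigma\sqrt{\theta/\alpha}$, we obtain
$$D(y)\le O(\alpha)\min\{1,(z_0/z)^{3/2}\}+2\eta.$$
For $j\ge4b$, this follows from the formula for $\omega$. For $j=1$, it follows from $D(y)\le\sigma^2/z^2$.

Integrating gives $|\mu-\mu'|=O(\alpha z_0+\eta)$. Finally, $\alpha z_0=\varepsilon\sqrt{\theta\kappa/d}$. $\square$

### B.2 Implementing (G) and (H)

Let $r=\sqrt\varepsilon/20$. Fix an $(r/2)$-net of the unit sphere of size $\exp(O(d\log d))$. We take $\log(1/p_0)=\mathrm{poly}(d,\Delta)$, so that Lemma B.1 holds for all net directions at all probed points.

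**(G).** Return any vector whose inner products with the net directions match their estimates within $\gamma$. It lies within $4\gamma$ of the gradient. Since $\tau/d\le2\varepsilon^4$ and $\varepsilon\le\varepsilon_0$, this is at most $\varepsilon/24$.

**(H).** Let $s=3\gamma/r^2=\Theta(\sqrt{\tau/d})$, which is at most 1. For $z\sim\mathcal N(0,\mathbf I/d)$ and a net direction $w$, define
$$\Lambda(z)=\exp\big(ds\langle w,z\rangle-ds^2/2\big),\qquad Z=\frac{(\Lambda(z)-1)\,\langle w,\nabla f(x+rz)\rangle}{rs}.$$
The weight $\Lambda$ is the likelihood ratio for shifting $z$ by $sw$. Therefore
$$\mathbb EZ=\frac1{rs}\,\mathbb E\big\langle w,\nabla f(x+rz+rsw)-\nabla f(x+rz)\big\rangle.$$
By the Lipschitz property of the Hessian, this is within $r(\mathbb E\|z\|+s)\le2r$ of $w^\top\nabla^2f(x)w$.

We have $\mathbb E\Lambda^4=e^{6ds^2}=e^{O(\tau)}$ and $\|\nabla f(x+rz)\|\le1+\|z\|$. So $Z$ and $\Lambda$ have variance at most $e^{O(\tau)}d^{O(1)}$. Take a batch of $e^{O(\tau)}d^{O(1)}$ independent draws of $z$, and probe each point $x+rz$. By Chebyshev's inequality, with probability at least $0.9$:

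- the batch average of $Z$ is within $r$ of $\mathbb EZ$;
- the batch average of $|\Lambda-1|$ is at most 3.

On this event, replacing the directional derivatives by their estimates changes the average of $Z$ by at most $3\gamma/(rs)=r$. So the batch estimates $w^\top\nabla^2f(x)w$ within $4r$.

The same probes serve every $w$. Taking the median of $\mathrm{poly}(d,\Delta)$ batches makes the guarantee hold for the whole net, in all calls. Passing from an arbitrary unit vector to its nearest net direction costs at most $r$ more. The total error is $5r=\sqrt\varepsilon/4$, as (H) requires.

By Lemma 5.1, the algorithm uses $\mathrm{poly}(d,\Delta)\,d^{O(j)}e^{O(\tau)}$ iterations. The theorem follows from (B.1). $\blacksquare$
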